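# Structural Controllability of Composite Systems with Limited Channel Capacities: A Complete Invariant and a Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsystems of a composite system can be made jointly controllable by passing state variables to their neighbors. We ask which channel capacities suffice for structural controllability when each channel carries a bounded number of such links, and what a designer must know about the subsystems in order to decide. We show that a subsystem matters only through a *signature* consisting of four integers and one datum with at most three values. The signature is computable in polynomial time, and two subsystems are interchangeable in every network if and only if their signatures agree. Feasible capacities are characterized by a flow on the communication graph. We then classify every family of subsystem patterns that contains a pattern with an input. Either both feasibility and link minimization are polynomial, or feasibility is polynomial and minimization is NP-hard, or feasibility itself is NP-complete. The class is read off the signatures, and in the first two classes feasibility is given by cut inequalities. Finally, for $k$ arbitrary subsystems with constrained neighbors and unlimited channels, we minimize the number of links exactly in time $2^{O(k)}$ plus a polynomial. The dependence on $k$ is optimal under the Exponential Time Hypothesis.

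## I. Introduction

In a robot team or a sensor network, few agents receive an external input. The others become controllable through the states that their neighbors send them. Moothedath, Chaporkar and Joshi [1] studied how to choose these links when each agent has a prescribed set of neighbors. They proved that minimizing the number of links is NP-hard and gave a 2-approximation. Limited communication capacity is among their motivations, but in their model a permitted channel may carry any number of links.

Bounding that number changes the problem. With unlimited channels, one checks that a design exists by inserting all permitted links. With capacities there is no largest design to check. Even after the traffic on every channel has been fixed, the sending and receiving states remain to be chosen, and the choices of different agents interact. This paper answers two questions:

1. Which capacities allow the composite system to be structurally controllable?
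2. Which features of a subsystem does the answer depend on?

Our contributions are as follows.

- We define the signature of a subsystem. We prove that capacities are feasible if and only if they meet a lower bound at each agent and support a suitably connected flow. Both conditions involve the subsystems only through their signatures (Theorem V.4).
- We prove that the signature is a complete invariant: subsystems with different signatures behave differently in some network (Theorem V.5).
- We determine the complexity of feasibility and of link minimization for every family of patterns containing one with an input (Theorem V.6). The hardness result of [1] uses one particular three-state pattern. We show that any generically singular pattern without input gives hardness, and that minimization is polynomial if there is no such pattern.
- We solve the problem of [1] exactly in time $2^{O(k)}$ plus a polynomial, where $k$ is the number of subsystems (Corollary VI.1).

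Section II reviews earlier work, Section III states the problems, and Section IV collects the tools. Section V contains the main results and an example. Section VI gives two extensions, and Section VII concludes.

## II. Related Work

The closest work is [1], together with its predecessors for complete communication graphs. These give polynomial algorithms for structurally identical subsystems [2] and for heterogeneous irreducible subsystems [3]. The proof in [2] reroutes matching links through an accessible unmatched state. That idea reappears in Lemma V.3 and in the proof of Theorem V.4, where the rerouting must also preserve the load of every channel.

Carvalho et al. [4] verify structural controllability when the links are given. Zhang and Zhou prove hardness and approximation results for choosing links from a list of candidates with costs [5], and for subsystems with linear fractional parameterizations [6]. The least number of dedicated inputs of a single system, which is one entry of our signature, is known to be computable in polynomial time [7], [8]. We know of no earlier treatment of channel capacities in this model, nor of a classification by subsystem pattern.

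Some of our tools come from routing problems. Exchanging the ends of two edges to absorb a cycle is the patching operation for tours [9]. Pendant gadgets that use up visits to a vertex appear in the study of $k$-walks [10]. Enumerating degree sequences in place of trees is due to Berger et al. [11].

## III. Problem Formulation

A structured subsystem $S_j=(\bar A_j,\bar B_j)$ is a pair of $\{0,\star\}$ matrices. Its state set $X_j$ has $n_j\ge1$ elements. It is a *leader* if $\bar B_j\neq0$ and a *follower* otherwise. As in [1], the composite system is
$$\dot x_j=\bar A_jx_j+\bar B_ju_j+\sum_{i\ne j}\bar E_{ji}x_i,\qquad j=1,\dots,k,$$
and all $\star$ entries are independent parameters. It is *structurally controllable* if some numerical realization is controllable.

A $\star$ in $\bar E_{ji}$ is a *link* from a state of $S_i$, its *tail*, to a state of $S_j$, its *head*. Each ordered pair $i\ne j$ has an integer *capacity* $c(i,j)\ge0$, and is a *channel* if $c(i,j)>0$. We write
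$$c^-(j)=\sum_i c(i,j),\qquad c(i,P)=\sum_{j\in P}c(i,j),$$
with $c(i,i)=0$. A *design* is a set of links that makes the composite system structurally controllable and has at most $c(i,j)$ links from $S_i$ to $S_j$. We call $c$ *feasible* if a design exists.

**Problem III.1.** Given the subsystems and $c$, decide whether $c$ is feasible.

**Problem III.2.** Given the subsystems and a feasible $c$, find a design with the fewest links.

A capacity of $n_in_j$ or more imposes no restriction, so algorithms may truncate capacities at that value. The problem of [1] is Problem III.2 with all channels unlimited.

## IV. Preliminaries

The digraph of a structured system has a vertex for each state and each input, and an edge $v\to w$ whenever $v$ occurs in the equation of $w$. A state is *accessible* if it can be reached from an input. Paths may have length zero. A *matching* is a set of edges with distinct tails and distinct heads.

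**Proposition IV.1** (Lin; see [12], [13])**.** *A structured system is structurally controllable if and only if every state is accessible and some matching has every state as a head.*

A *root component* of a subsystem is a strongly connected component of its states that is entered by no edge from another state or from an input. Every state is reachable from the inputs together with a set $W$ of states if and only if $W$ meets every root component.

For a generic realization, the rank of a submatrix equals the largest size of a matching from its columns to its rows [13]. All ranks below are generic ranks.

**Proposition IV.2** (Hoffman; see [14])**.** *A digraph with integer bounds $\ell\le u$ on its arcs, where $u$ may be infinite, has an integer circulation within these bounds if and only if the following holds. For every node set, the sum of $\ell$ on the leaving arcs is at most the sum of $u$ on the entering arcs.*

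Minimum cost integer circulations can be found in strongly polynomial time [14]. Parallel arcs allow convex costs with two linear pieces and an integer breakpoint.

## V. Main Results: Characterization and Complexity

### A. Signatures and Feasible Capacities

Fix one subsystem $S$ with state set $X$, $|X|=n$, and a generic realization $(A,B)$. For $H\subseteq X$, let $A_H$ and $I_H$ consist of the columns of $A$ and of the identity indexed by $H$.

A *layout* is a triple $(H,K,T)$ of subsets of $X$ satisfying the following two conditions.

- **(L1)** Some matching in $S$ has head set $X\setminus H$ and no tail in $T$. Equivalently, $[A_{X\setminus T}\ B\ I_H]$ has rank $n$.
- **(L2)** $H\cup K$ meets every root component.

In a design, $H$ and $T$ will be the heads and tails of the links that lie in a matching of the composite system. The set $K$ will hold the heads of the remaining links.

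**Definition V.1.** Put
$$r=\operatorname{rank}B,\qquad d=n-\operatorname{rank}[A\ B],\qquad p=\min\{|W|:(W,\emptyset,\emptyset)\text{ is a layout}\}.$$
A *level* of a follower is an integer $a$ with $\max(d,1)\le a<p$. A level $a$ is *open* if some layout has $|H|=a$, $|K|\le p-a$, and a path in $S$ from $K$ to $T$. Let $O$ be the set of levels that are not open. For a leader, put $O=\emptyset$.

The *signature* of $S$ is $(n,r,d,p,O)$. A follower is *singular* if $d\ge1$, and *opaque* if $O\ne\emptyset$.

Thus $p$ is the least number of dedicated inputs that must be added to control $S$. We have $d\le p\le n$ and $d+r\le n$. A subsystem is a follower exactly when $r=0$, and then $p\ge1$. Every layout satisfies
$$|H|\ge d,\qquad |H\cup K|\ge p,\qquad |T|\le\min(n,|H|+r).\tag{1}$$
The first and third inequalities follow from the rank form of (L1). The second holds because $(H\cup K,\emptyset,\emptyset)$ is also a layout.

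**Lemma V.2.** *The set $O$ is empty, equals $\{d\}$, or consists of all levels. The signature is computable in polynomial time.*

*Proof.* Let $(H,K,T)$ witness that $a$ is open, with a path from $h\in K$ to $t\in T$. By (1), $H$ and $K$ are disjoint and $|K|=p-a$.

If $a+1<p$, moving a state other than $h$ from $K$ to $H$ shows that $a+1$ is open. If $a\ge d+1$, replace $T$ by $\{t\}$. Since $\operatorname{rank}A_{X\setminus\{t\}}\ge n-d-1$, some $d+1$ states of $H$ suffice for (L1). Moving the others to $K$ shows that $d+1$ is open. Hence, if any level is open, all levels above $d$ are open. This proves the first statement.

For the second, fix $a$, $T$ and a set $K_0\subseteq X$. Consider the least number of root components missed by $H\cup K_0$, over all $H$ with $|H|\le a$ that satisfy (L1). This is a minimum cost flow problem. Each state demands one unit. The unit comes either along an edge of $S$ from a tail outside $T$, each tail supplying at most one unit, or from a common node of capacity $a$. Units from the common node to a root component pass through a node for that component. The first such unit earns a reward of one if $K_0$ misses the component.

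With $T=K_0=\emptyset$, minimizing $a$ plus the number of missed components gives $p$. A level $a$ is open exactly when, for some $h$ with a path to some $t$, the choice $K_0=\{h\}$, $T=\{t\}$ allows at most $p-a-1$ missed components. ∎

The next lemma shows that the bounds (1) are attained.

**Lemma V.3.** *Let $d\le a\le n$, $0\le b\le\min(n,a+r)$ and $e\ge\max(0,p-a)$. There is a layout with $|H|=a$, $|T|=b$ and $|K|\le e$. If $b\ge1$, it can be chosen with the following properties.*

- **(P1)** *If $S$ is a leader, some state of $T$ is accessible within $S$.*
- **(P2)** *If $S$ is a follower, $e\ge1$, and either $a\notin O$ or $a+e\ne p$, then some $h\in K$ has a path to $T$.*

*Proof.* Let $W$ attain $p$, and let $W_1\subseteq W$ contain exactly one state of each root component. The rows of $B$ indexed by $W_1$ vanish, so $\operatorname{rank}[B\ I_{W_1}]=r+|W_1|$. For $w\in W\setminus W_1$, the set $W\setminus\{w\}$ still satisfies (L2). By minimality, $I_{\{w\}}$ therefore lies outside the span of the other columns of $[A\ B\ I_W]$. Hence $\operatorname{rank}[B\ I_W]=r+p$.

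Choose $W_0\subseteq W$ with $|W_0|=d$ and $\operatorname{rank}[A\ B\ I_{W_0}]=n$. If $a\le p$, take $H$ of size $a$ between $W_0$ and $W$, and put $K=W\setminus H$. If $a>p$, put $K=\emptyset$ and enlarge $W$ to a set $H$ of size $a$, raising $\operatorname{rank}[B\ I_H]$ with each new state for as long as possible. In both cases,
$$\operatorname{rank}[B\ I_H]=\min(n,a+r).$$
Extend a basis of this column space to a basis of $\mathbb R^n$ by columns of $A$. This leaves $\min(n,a+r)$ columns of $A$ unused, and any $b$ of them form $T$.

For (P1), let $R$ be the set of accessible states and suppose $R\cap T=\emptyset$. The columns of $A_R$ and one nonzero column of $B$ are $|R|+1$ vectors supported on $R$. They are dependent, and the dependence involves some $t\in R$. So we may add $t$ to $T$ without violating (L1), and then drop another element of $T$.

For (P2), note that $a\ge b\ge1$. If $e>\max(0,p-a)$, add a state of $T$ to $K$. Otherwise $e=p-a\ge1$, so $a$ is a level, and it is open by hypothesis. Take a witnessing layout, with a path ending at $t$. Its matching leaves exactly $a$ states unused as tails, including $t$. Let $T$ consist of $b$ of these, including $t$. ∎

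We now return to the network, and give signatures the index of their subsystem. A *flow* is an integer function $z$ with $0\le z\le c$ whose inflows $a_j=\sum_i z(i,j)$ and outflows $b_j=\sum_i z(j,i)$ satisfy
$$d_j\le a_j\le n_j,\qquad b_j\le\min(n_j,a_j+r_j).\tag{2}$$
Followers have $b_j\le a_j$. Summing this inequality gives the following fact.

**(F)** *If a set of followers receives no flow from outside, then it sends none out, and each member has $b_j=a_j$.*

Agent $j$ is *sealed* if $a_j\in O_j$ and $c^-(j)=p_j$. The digraph $\mathcal R(c,z)$ has a node $j$ for each agent and a second node $j^\circ$ for each sealed agent. For an unsealed agent, $j^\circ$ means $j$. Its arcs are:

- a *flow arc* $i\to j$ whenever $z(i,j)>0$;
- a *spare arc* $i^\circ\to j^\circ$ whenever $z(i,j)<c(i,j)$;
- an arc $j\to j^\circ$ for each sealed $j$.

So a path that enters a sealed agent by a spare arc can leave only by a spare arc.

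**Theorem V.4.** *The capacities $c$ are feasible if and only if $c^-(j)\ge p_j$ for all $j$ and there is a flow $z$ such that every node of $\mathcal R(c,z)$ is reachable from a leader. Given such a $z$, a design can be constructed in polynomial time.*

*Proof.* **Only-if part.** Take a design and a matching $M$ as in Proposition IV.1. Let $z$ count the links of $M$ on each channel. In $S_j$, let $H_j$ and $T_j$ be the heads and tails of links of $M$, and let $K_j$ be the heads of the other links. Then $(H_j,K_j,T_j)$ is a layout with
$$|H_j|=a_j,\qquad |T_j|=b_j,\qquad |K_j|\le c^-(j)-a_j.$$
By (1), $z$ is a flow and $c^-(j)\ge p_j$. If $j$ is sealed, there is no path in $S_j$ from $K_j$ to $T_j$.

Suppose that the set $Z$ of agents $j$ whose node $j$ is unreachable is nonempty. It consists of followers and receives no flow from outside, so (F) applies. For $j\in Z$, define $Y_j$ as follows.

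- If $j^\circ$ is unreachable, let $Y_j=X_j$.
- Otherwise $j$ is sealed. Let $Y_j$ be the set of states with a path in $S_j$ to $T_j$. This set is nonempty because $b_j=a_j\ge1$, and it misses $K_j$.

We claim that no edge enters $Y=\bigcup_{j\in Z}Y_j$ from outside. This is clear for input edges and internal edges. A link of $M$ into $Y_j$ comes from some $i\in Z$, and its tail lies in $T_i\subseteq Y_i$. Any other link from $S_i$ into $Y_j$ has its head in $K_j$, so $j^\circ$ is unreachable. That link also gives a spare arc $i^\circ\to j^\circ$. Hence $i^\circ$ and $i$ are unreachable, and $Y_i=X_i$.

Thus $Y$ is inaccessible, a contradiction. All nodes $j$, and with them all nodes $j^\circ$, are reachable.

**If part.** Fix a spanning forest of $\mathcal R(c,z)$ directed away from the leaders, which are its roots. For each $j$, take a layout from Lemma V.3 with $a=a_j$, $b=b_j$ and $e=c^-(j)-a_j$.

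On each channel $(i,j)$, place $z(i,j)$ *main links* from $T_i$ to $H_j$, so that each element of every $T_i$ is used once as a tail and each element of every $H_j$ once as a head. With the matchings from (L1), these form a matching $M$ having every state as a head.

Also place $c(i,j)-z(i,j)$ *spare links* on the channel, with arbitrary tails. Choose their heads so that the spare links into $S_j$ cover $K_j$. If (P2) supplies a state $h_j$, and the forest enters node $j$ by a spare arc, give the head $h_j$ to a spare link on that channel. Repeated links are allowed and are merged at the end.

Let $Y$ be the set of inaccessible states. Every edge of $M$ with its head in $Y$ has its tail in $Y$, and these tails are distinct. So $M$ partitions $Y$ into cycles. Each main link is therefore either *dark*, with both ends in $Y$, or *live*, with neither. Call an agent dark if it meets a dark link. Following the cycle shows that a dark agent has both an entering and a leaving dark link.

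Apply the following moves for as long as possible.

*Move 1.* If an agent has an accessible state, and a spare link leaving it has an inaccessible head, move the tail of that link to the accessible state. The old tail was inaccessible, so no state loses accessibility.

*Move 2.* If a dark agent meets a live link $(t,h)$, choose a dark link $(t',h')$ such that both links enter the agent or both leave it. Replace them by $(t,h')$ and $(t',h)$. This preserves all channel loads and the sets $H_j$ and $T_j$. The state $t$ stays accessible. From $t$ we reach $h'$, then $t'$ along the old cycle, and then $h$. So again no state loses accessibility.

Each move shrinks $Y$, so the process stops after at most $\sum_jn_j$ moves. At that point no dark agent meets a live link. Moreover, all spare links leaving an agent with an accessible state have accessible heads.

We prove two statements by induction along the forest. At a node $j$ or $j^\circ$, the agent $S_j$ has an accessible state. At a node $j$, it is also not dark.

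- A leader has an accessible state. If it were dark, then $b_j\ge1$, and (P1) would give a live link leaving it.
- Along a flow arc $i\to j$, agent $i$ is not dark, so a live link enters $S_j$. Both statements follow.
- Along a spare arc $i^\circ\to j^\circ$, the spare links on the channel have accessible heads. This suffices if $j$ is sealed. Otherwise $j$ is an unsealed follower. If it were dark, then $b_j\ge1$ and (P2) would apply. The state $h_j$ would be accessible, hence so would a state of $T_j$, and a live link would leave $S_j$.
- Along an arc $j\to j^\circ$ there is nothing to prove.

It follows that all links have accessible heads. By (L2), every state is accessible, and Proposition IV.1 applies. The layouts come from the flow and matching computations in Lemmas V.2 and V.3, so the construction takes polynomial time. ∎

Call two subsystems *interchangeable* if replacing one by the other never changes the answer to Problem III.1. The replacement then also preserves the optimum of Problem III.2, which is the least total of a feasible $c'\le c$.

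**Theorem V.5.** *Two subsystems are interchangeable if and only if they have the same signature. In particular, the subsystems with $n$ states fall into at most $3(n+1)^3$ classes.*

*Proof.* Equal signatures give interchangeability by Theorem V.4, and the count follows from Lemma V.2. For the converse, we recover the signature of $S$ from test networks.

An *$m$-supply* has $\bar A=0$ and $m$ states, each with its own input. An *$m$-drain* is a follower with $m$ states and $\bar A=0$. Their signatures are $(m,m,0,0,\emptyset)$ and $(m,0,m,m,\emptyset)$. An *idle sender* is a 1-supply with a unit channel to a private 1-drain. That drain takes all its flow, so its other channels carry none.

In the first test, $S$ receives capacity $a$ from an $a$-supply and capacity $e$ from an idle sender, and has a channel of capacity $b$ to a $b$-drain. Agents of size zero are omitted. By Theorem V.4, the network is feasible exactly when
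$$a+e\ge p,\qquad a\ge d,\qquad b\le\min(n,a+r).$$
For sufficiency, send $\min(a,n)$ units into $S$. If $a=0$ and $S$ is a follower, then $S$ is unsealed and is reached by a spare arc. These tests determine $p$, $d$ and $n$ as extreme feasible values of $a+e$, $a$ and $b$. The largest feasible $b$ at $a=d$ is $d+r$, which determines $r$.

In the second test, $S$ is a follower and $a$ is one of its levels. Join $S$ to an $a$-drain by channels of capacity $a$ in both directions, and give it capacity $p-a$ from an idle sender. The only flow saturates both channels between $S$ and the drain. The only way to enter this pair is the spare arc into $S$. So the network is feasible exactly when $a\notin O$. ∎

### B. Complexity Results

Let $\Gamma$ be a set of subsystem patterns, and restrict both problems to networks built from copies of members of $\Gamma$. Without a leader no network is feasible.

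**Theorem V.6.** *Suppose that $\Gamma$ contains a leader.*

1. *If $\Gamma$ has no singular follower, Problems III.1 and III.2 are solvable in polynomial time.*
2. *If $\Gamma$ has a singular follower but no opaque follower, Problem III.1 is solvable in polynomial time. Problem III.2 is NP-hard, even with unlimited channels.*
3. *If $\Gamma$ has a singular follower and an opaque follower, possibly the same one, Problem III.1 is NP-complete, even with capacities bounded by a constant depending on $\Gamma$. Problem III.2 is again NP-hard with unlimited channels.*

We prove this through three propositions. The tractable cases rest on the following conditions.

- **(C1)** Every agent is reachable from a leader along channels.
- **(C2)** $c^-(j)\ge p_j$ for every $j$.
- **(C3)** For all disjoint sets $P,Q$ of agents,
$$\sum_{j\in P}d_j\le\sum_{j\in Q}r_j+\sum_{i\notin Q}\min\{n_i,\ c(i,P\cup Q)\}.$$

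**Proposition V.7.** *Conditions (C1)–(C3) are necessary for feasibility and can be tested in polynomial time. They are sufficient in each of the following cases:*

- *(a) every opaque follower has $c^-(j)\ne p_j$;*
- *(b) no follower is singular.*

*In case (b), the optimum of Problem III.2 is the minimum of $\sum_j\max(a_j,p_j)$ over all flows, and an optimal design can be found in polynomial time.*

*Proof.* We first show that (C3) is equivalent to the existence of a flow. Given a flow, (2) yields
$$\sum_{j\in P}d_j+\sum_{j\in Q}a_j\le\sum_i z(i,P\cup Q)\le\sum_{i\in Q}(a_i+r_i)+\sum_{i\notin Q}\min\{n_i,c(i,P\cup Q)\},$$
which implies (C3).

Conversely, form a circulation network with a node $\omega$ and nodes $j_1,j_2,j_3$ for each agent. Its arcs and bounds are:

| Arc | $j_1\to j_2$ | $j_2\to j_3$ | $\omega\to j_2$ | $j_2\to\omega$ | $i_3\to j_1$ |
|---|---|---|---|---|---|
| Bounds | $[d_j,\infty)$ | $[0,n_j]$ | $[0,r_j]$ | $[0,\infty)$ | $[0,c(i,j)]$ |

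Every flow extends to a circulation. An integer circulation gives a function $z$ satisfying (2), except possibly for $a_j\le n_j$. Lowering each excessive inflow to $n_j$ makes it a flow.

Suppose that a node set $Z$ violates Proposition IV.2. No arc of infinite capacity enters $Z$, so $j_2\in Z$ implies $j_1\in Z$. Some arc $j_1\to j_2$ leaves $Z$, so $\omega\notin Z$. Put
$$Q=\{j:j_2\in Z\},\qquad P=\{j:j_1\in Z\}\setminus Q.$$
The leaving lower bounds sum to $\sum_Pd_j$. The entering upper bounds include $r_j$ for each $j\in Q$. For each $i\notin Q$, they include $n_i$ if $i_3\in Z$, and $c(i,P\cup Q)$ otherwise. Hence (C3) fails.

Necessity now follows from Theorem V.4, and testing (C3) takes one circulation computation. In case (a) no agent is sealed. Then $\mathcal R(c,z)$ has an arc for every channel, and any flow satisfies Theorem V.4.

In case (b), take a flow minimizing $\sum_j\max(a_j,p_j)$, which is a minimum cost circulation problem. Let $Z$ be the set of agents not reachable from a leader along flow arcs. By (F), no flow enters or leaves $Z$. Delete all flow inside $Z$. This preserves (2), because $d_j=0$ on $Z$, and does not increase the objective.

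By (C2), we can choose $y$ with $z\le y\le c$ and $y^-(j)=\max(a_j,p_j)$. For $j\in Z$ we have $a_j=0$ and $p_j\ge1$, so we may put one unit of $y$ on the last channel of a shortest path from the leaders to $j$. The agents in $Z$ are unsealed. Induction on their distance from the leaders shows that all nodes of $\mathcal R(y,z)$ are reachable. So $y$ is feasible.

Finally, apply Theorem V.4 to the channel loads of an arbitrary design. It gives a flow such that the design has at least $\sum_j\max(a_j,p_j)$ links. Hence the design obtained from $y$ is optimal. ∎

In the two reductions below, $L$ is any leader. The pattern $D$ is any singular follower, with signature $(n,0,d,p,O)$.

**Proposition V.8.** *Problem III.2 with unlimited channels is NP-hard for networks of copies of $L$ and $D$.*

*Proof.* We reduce from the NP-complete problem of deciding whether a digraph $G$ has a Hamiltonian path starting at a given vertex $s$.

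Put $\Delta=pd$. A *block* consists of $d$ *receivers* and $p$ *senders*, all copies of $D$, with a channel from every receiver to every sender. An *arc* between two blocks stands for channels from all senders of the first to all receivers of the second.

Take a block for each vertex of $G$, and join these blocks by the arcs of $G$. Attach $\Delta-1$ private pairs of blocks $(u,u')$ to each vertex block $v$, using the arcs
$$v\to u,\qquad u\to u',\qquad u'\to u,\qquad u'\to v.$$
Add two copies $L_1,L_2$ of $L$ with channels in both directions, and channels from $L_1$ to the receivers of $s$. We show that a design with at most $\sum_jp_j$ links exists if and only if $G$ has the required path.

**If part.** Send one unit from $L_1$ to $s$ and along the path. On the four arcs of each private pair, in the order displayed, send $1$, $\Delta$, $\Delta-1$ and $1$ units. Every block now receives $\Delta$ units and emits at most $\Delta$. Distribute them so that each receiver gets $p$ and each sender emits at most $d$. Within each block, send one unit from every receiver to every sender. Send $d_L$ units each way between the leaders. Since $d_L+1\le d_L+r_L\le n_L$, this is a flow.

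Once flow arcs reach one receiver of a block, they reach all its senders. They therefore reach the senders of every block. They also reach all receivers, since each has positive inflow. Increase $z$ along existing channels to a function $y$ with $y^-(j)=p_j$ for all $j$. Theorem V.4 shows that $y$ is feasible.

**Only-if part.** Let $y$ be the channel loads of such a design. By Theorem V.4, $y^-(j)=p_j$ for all $j$, and there is a flow $z\le y$. In each block,
$$pd\le\sum_{\text{senders}}a_j=\sum_{\text{receivers}}b_j\le\sum_{\text{receivers}}a_j\le dp.$$
Equality holds throughout. So $z=y$ on all channels into receivers, and the senders of a block emit at most $\Delta$ units. Hence at most $\Delta$ links leave any block.

Accessibility requires a link from $v$ to each of its $\Delta-1$ private pairs. This leaves at most one link from $v$ to another vertex block. The arcs of $G$ that carry links thus form a subgraph of out-degree at most one. By accessibility, every vertex is reachable from $s$ in this subgraph. It therefore contains a Hamiltonian path from $s$.

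Instances with no design at all are recognized by inserting every link. Hardness therefore holds for feasible instances. ∎

**Proposition V.9.** *Let $F$ be any opaque follower. Problem III.1 is NP-complete for networks of copies of $L$, $D$ and $F$, with capacities at most $N=\max(n,n_F,n_L)$.*

*Proof.* A design is a certificate, so the problem is in NP. We reduce from Hamiltonian cycle in digraphs of in-degree at most two, which is NP-complete [15]. Let $G$ be such a digraph, without loops or vertices of in-degree zero, and fix a vertex $s$. Put $\lambda=\max(d_F,1)$. By Lemma V.2, $\lambda\in O_F$, so $p_F-\lambda+1\ge2$.

A *cell from $f$ to $g$* is a new pair $v,v'$ of copies of $D$, whose only capacities are
$$c(f,v)=c(v,v')=c(v',g)=N,\qquad c(v',v)=d-1.$$
Since $a_v\ge d$, every flow sends at least one unit from $f$ into the cell. The *standard flow* on these four pairs is $1,\ d,\ 1,\ d-1$.

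For each vertex $x$ of $G$, take copies $w_x,w'_x$ of $F$ and copies $g_x,g'_x$ of $D$. Add:

- capacities $c(w_x,w'_x)=\lambda$ and $c(w'_x,w_x)=\lambda-1$;
- one cell from $w'_x$ to $g_x$, $n-1$ cells from $g_x$ to itself, and $n$ cells from $g'_x$ to itself;
- capacities $c(g_x,g'_x)=c(g'_x,w'_x)=N$;
- a channel $(g_y,w_x)$ for each arc $y\to x$ of $G$, with positive capacities summing to $p_F-\lambda+1$ for each $x$.

Finally, take two copies of $L$ and put $c(L_1,L_2)=c(L_2,L_1)=c(L_1,g_s)=N$. Then $c^-(w_x)=p_F$, and every other agent has $c^-\ge N$. So (C2) holds. We show that $c$ is feasible if and only if $G$ is Hamiltonian.

**If part.** Use the standard flow in every cell, and saturate both capacities between $w_x$ and $w'_x$. Send one unit from $g_y$ to $w_x$ for each arc $y\to x$ of the Hamiltonian cycle. Send $d_L$ units each way between the leaders.

Inflow equals outflow at every agent. The common value is $\lambda$ at $w_x$ and $w'_x$, it is $d$ in the cells, and it is $n$ at $g_x$ and $g'_x$. So this is a flow. The agents $g_x$ and $g'_x$ are unsealed because $n\ge p$.

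A spare arc leads from $L_1$ to $g_s$. From there, flow arcs reach every $w_x$, $w'_x$ and $g_x$, and their cells. A spare arc leads from $g_x$ to $g'_x$, and flow arcs reach its cells. Theorem V.4 gives feasibility.

**Only-if part.** Let $z$ be a flow as in Theorem V.4. The agent $g'_x$ spends its entire allowance of $n$ units on its cells, so it sends nothing to $w'_x$. Each $g_y$ has at most one unit left after feeding its cells.

The pair $\{w_x,w'_x\}$ sends at least one unit to its cell. Both members are followers, so the pair must receive at least one unit from the agents $g_y$. By counting, each $g_y$ sends exactly one unit to some $w_x$, and each $w_x$ receives exactly one such unit. These units partition the vertices of $G$ into directed cycles.

Each pair $\{w_x,w'_x\}$ now receives one unit from outside and emits at least one, so $b_{w_x}=a_{w_x}$. Also,
$$\max(1,d_F)\le a_{w_x}\le 1+(\lambda-1).$$
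Thus $a_{w_x}=b_{w_x}=\lambda$. So $w_x$ is sealed, and its only outgoing channel is saturated. No arc leaves $w_x^\circ$.

Suppose that one of the cycles avoids $s$, and consider the agents built for its vertices. Every channel entering this set ends at some $w_x$ and carries no flow. It therefore leads only to the dead end $w_x^\circ$. The nodes $g_x$ of this cycle are unreachable, a contradiction. Hence there is a single cycle. ∎

**Proof of Theorem V.6.** Part 1 is Proposition V.7(b). The polynomial claim in part 2 is Proposition V.7(a). The hardness claims are Propositions V.8 and V.9. ∎

**Remark V.10.** The difficulty in part 3 comes down to one unit of capacity per opaque follower. If (C1)–(C3) hold, raising the capacity of one channel into each opaque follower by one makes the network feasible, by Proposition V.7(a).

### C. Special Case: Followers with One Root Component

**Corollary V.11.** *If every follower has exactly one root component, then (C1)–(C3) characterize feasibility. This holds in particular when the state digraph of every follower is strongly connected.*

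*Proof.* Let $a$ be a level of such a follower. Take the layout of Lemma V.3 with $b=1$ and $e=p-a$. Since $|H|<p$, the set $H$ misses the root component, so $K$ meets it. Every state is reachable from that component, so $a$ is open. No follower is opaque, and Proposition V.7(a) applies. ∎

The follower used for the hardness proof in [1] is strongly connected and singular. Together with any leader, it belongs to part 2 of Theorem V.6.

### D. Illustrative Example

Consider three followers on the states $x_1,\dots,x_4$, each with self-loops at $x_2$, $x_3$ and $x_4$.

| Follower | Other edges | $(n,r,d,p)$ | $O$ |
|---|---|---|---|
| $F_1$ | $x_2\to x_4,\ x_1\to x_4$ | $(4,0,1,3)$ | $\emptyset$ |
| $F_2$ | $x_2\to x_4,\ x_3\to x_4$ | $(4,0,1,3)$ | $\{1\}$ |
| $F_3$ | $x_2\to x_4$ | $(4,0,1,3)$ | $\{1,2\}$ |

In each case the root components are $\{x_1\}$, $\{x_2\}$ and $\{x_3\}$, and $H$ must contain $x_1$.

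At level 1 we have $H=\{x_1\}$ and $K=\{x_2,x_3\}$. In $F_1$, the matching can use $x_1\to x_4$. This allows $T=\{x_4\}$, so the level is open. In $F_2$ and $F_3$, the matching must use all three loops. Then $T\subseteq\{x_1\}$, which $K$ cannot reach.

At level 2, the layout $(\{x_1,x_2\},\{x_3\},\{x_4\})$ is a witness for $F_2$. In $F_3$, the set $K$ is $\{x_2\}$ or $\{x_3\}$, and every state that it reaches is needed as a tail of the matching.

So all three possibilities in Lemma V.2 occur with the same four integers. With any fixed leader, feasibility is polynomial for networks of copies of $F_1$ and NP-complete for networks of copies of $F_2$. The two patterns differ in the tail of one edge.

Two states already suffice for NP-completeness. The follower $\bar A=\operatorname{diag}(\star,0)$ has signature $(2,0,1,2,\{1\})$, so it is both singular and opaque.

## VI. Extensions

### A. Exact Design with Constrained Neighbors

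Signatures reduce the problem of [1] to one whose combinatorial part depends only on the number of subsystems.

**Corollary VI.1.** *For $k$ arbitrary subsystems and unlimited channels, Problem III.2 can be solved in time $2^{O(k)}$ plus a polynomial in the input size. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(k)}$ times a polynomial.*

*Proof.* We seek a feasible $y$ of least total that is supported on the channels. Compute the signatures. For each follower, guess one of four modes: it is *split*, or it satisfies one of
$$a_j=0,\qquad a_j>\max O_j,\qquad y^-(j)\ge p_j+1.$$
The middle condition is vacuous if $O_j=\emptyset$. Each of the three conditions makes $j$ unsealed. By Lemma V.2, every unsealed follower in a solution satisfies one of them. Put $p'_j=p_j+1$ in the last mode, and $p'_j=p_j$ for all other agents.

Give a second node $j^\circ$ to exactly the split agents. Consider forests rooted at the leaders, whose arcs are flow arcs and spare arcs on channels, and arcs $j\to j^\circ$. The *profile* of a forest records, for each agent, its numbers of entering and leaving flow arcs and its number $\gamma_j\in\{0,1\}$ of entering spare arcs. There are at most $k$ flow arcs, so there are $2^{O(k)}$ profiles.

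Grow forests one leaf at a time, keeping one forest for each attainable pair of node set and profile. The possible extensions of a forest depend only on its node set. So this finds a spanning forest of every attainable profile in time $2^{O(k)}$.

For each spanning forest kept, minimize
$$\sum_j\max(a_j+\gamma_j,\ p'_j)$$
over flows that obey the guessed bounds on $a_j$ and are positive on the flow arcs of the forest. This is a minimum cost circulation problem with $O(k)$ nodes.

From a solution $z$, form $y$ by adding one unit on each spare arc of the forest, and then adding units on arbitrary incoming channels until $y^-(j)\ge p'_j$. The needed channels exist because the instance is feasible. The total of $y$ is the objective value. Every sealed agent is split, and merging the two nodes of an unsealed agent preserves reachability. So $y$ is feasible by Theorem V.4.

Conversely, take an optimal $y$ and its flow $z$. Declare the sealed agents split, give the other followers valid modes, and choose a spanning forest of $\mathcal R(y,z)$. The objective at $z$ is at most the total of $y$. Subtract one unit from $z$ on each flow arc of this forest, and add one unit on each flow arc of the kept forest with the same profile. No $a_j$ or $b_j$ changes, so the algorithm attains the optimum.

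The circulation problems take $2^{O(k)}$ arithmetic operations in total, on numbers of logarithmic length. The stated bound follows from $\xi\eta\le\xi^2+\eta^2$.

The reduction in Proposition V.8 uses $O(|V(G)|)$ subsystems of fixed size. Under the Exponential Time Hypothesis, Hamiltonian path has no $2^{o(|V(G)|)}$ algorithm [16]. This gives the lower bound. ∎

### B. Transmitting Weighted Sums of States

Suppose that one unit of capacity carries a weighted sum of the sender's states to one state of the receiver. Then $c(i,j)$ bounds the number of nonzero rows of $\bar E_{ji}$. The hard case of Problem III.1 disappears in this model.

**Corollary VI.2.** *If capacities count nonzero rows, then (C1)–(C3) characterize feasibility for arbitrary subsystems.*

*Proof.* Accessibility gives (C1). The heads in $S_j$ number at most $c^-(j)$ and form a set $W$ such that $(W,\emptyset,\emptyset)$ is a layout. This gives (C2). A matching uses at most one link per head, so counting its links gives a flow and hence (C3).

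Conversely, take any flow, and place main and spare links as in the proof of Theorem V.4, without reference to a forest. Fill every nonzero row of every $\bar E_{ji}$ with stars. If $S_i$ has an accessible state, all heads on its outgoing channels are now accessible. By (C1), all heads are accessible, and (L2) and Proposition IV.1 finish the proof. ∎

## VII. Conclusion

For structural controllability under channel capacities, a subsystem is described exactly by its signature. A designer can choose the channel loads from the signatures alone, and the links can then be placed in polynomial time. For families containing a leader, and assuming $\mathrm P\ne\mathrm{NP}$, minimization is tractable exactly when there is no singular follower. Feasibility is tractable exactly when singular and opaque followers are not both present. By transposition, the same results hold for structural observability.
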